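\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\reg}[1]{\mathsf{#1}}

\title{\bf Self-Certifying Quantum Monte Carlo for Safe Bayesian Optimization with Imperfect Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape control in fuselage assembly is a noisy optimization problem in which no trial may overload the structure. Quantum Monte Carlo (QMC) estimation promises to cut the cost of certifying a load to accuracy $\eps$ from order $1/\eps^2$ to order $1/\eps$, and so to give safe Bayesian Optimization (BO) polylogarithmic regret. This promise rests on an oracle that never changes and on an exact inverse of it. Drift, hardware noise, or an inverse built from a surrogate model breaks the assumption, and the usual estimator can then issue a false safety certificate. We determine how much of the speedup survives. We construct a mean estimator that is correct on every device whose ordinary samples have the right mean, even if the device has quantum memory and answers inverse queries adversarially. It is given neither a noise model nor a noise level. If the squared error per query is at most $p$, it uses $\mathcal O(1/\eps+p/\eps^2)$ queries up to a factor $\log\log(1/\eps)$, and we prove a matching lower bound. The key is an exact identity for a three-query circuit, which bounds the phase error caused by the device by the failure rate of a test that the learner can run. For concave safety margins, we obtain a BO algorithm that is safe with high probability on every such device. Its regret against the true feasible optimum is $\tO(1+\sqrt{pT})$ for the squared-exponential kernel and $\tO(T^{d/(\nu+d)}+p^{\nu/(2\nu+d)}T^{(\nu+d)/(2\nu+d)})$ for Mat\'ern kernels with $\nu\ge1$. Both rates are optimal up to logarithms. In contrast, if only the variance of the response is bounded, every $p>0$ forces regret $\Omega(\sigma\sqrt T)$ once $T\ge1/p$.
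\end{abstract}

\section{Introduction}\label{sec:intro}

Before two composite fuselage sections are joined, actuators deform one of them until the edges match. Suitable forces have to be found by trial. Each trial is costly and noisy, and each must respect a strength limit such as the Tsai--Wu criterion \citep{tsai}. An optimizer therefore has to certify a force setting before using it, and the certificate is only as reliable as the estimates behind it.

\citet{qsafe} proposed to compute these certificates within a safe-set BO loop that uses QMC estimation for the noisy responses. They proved a polylogarithmic bound on regret against the best point of the current nominal safe set. Their motivation includes calibration drift and environmental variation, and they report runs on noisy hardware. Their theorems, however, assume a fixed unitary oracle together with its exact inverse, and they point out that a finite element solver does not supply such access. The same assumption underlies the polylogarithmic regret bounds that preceded and followed their work.

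This assumption matters for safety as well as for speed. Let the oracle rotate a qubit by an angle $\alpha$, so that the mean response is $\sin^2\alpha$. Suppose that the inverse is taken from a surrogate model with angle $\alpha+\rho$. The Grover iterate is then a perfect rotation by $2\alpha+\rho$. An estimator that reads off its frequency converges to $\sin^2(\alpha+\rho/2)$, and no decay of the signal warns of the error. Classical averaging on the same device converges to the right value.

We therefore ask two questions. Can a quantum estimator be valid under no more assumptions than classical averaging? If so, how does its cost depend on the quality of the device? Our answers are as follows.

\begin{itemize}
\item We give an estimator whose correctness requires only that forward queries on the blank input have the right mean (Theorem~\ref{thm:est}). Its cost adapts to the unknown accumulated squared error $Q$ of the device. On an exact oracle it attains the standard bound $\mathcal O(\eps^{-1}\log(1/\delta))$. With squared error $p$ per query it uses $\tO(1/\eps+p/\eps^2)$ queries.

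\item We give a BO algorithm whose safety guarantee does not depend on $Q$ (Proposition~\ref{prop:safe}). Its regret against the true feasible optimum degrades gradually with $Q$ (Theorem~\ref{thm:regret}). For the squared-exponential (SE) kernel the regret is $\tO(1+\sqrt Q)$.

\item We prove that the query and regret bounds are optimal up to logarithms, even for learners that know the error level (Theorem~\ref{thm:lower}). We also prove that the speedup under bounded variance alone does not survive any positive error rate (Theorem~\ref{thm:var}).
\end{itemize}

Sec.~\ref{sec:related} discusses earlier work. Sec.~\ref{sec:method} gives the model, the algorithms and their guarantees. Sec.~\ref{sec:lower} gives the lower bounds, and Sec.~\ref{sec:conclusion} concludes. The longer proofs are in the appendices. Throughout, a \emph{query} is one forward or inverse call to the device, an \emph{echo} is a circuit with three consecutive queries, and a \emph{stage} is the evaluation of one force setting. The letters $C$ and $c$ denote positive constants that may change between occurrences.

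\section{Related Work}\label{sec:related}

\subsection{Safe Optimization with Quantum Oracles}

Safe BO restricts evaluations to a set certified by confidence bounds \citep{sui}. Polylogarithmic regret with quantum reward oracles was proved by \citet{wan} for multi-armed and linear bandits, and extended to kernels by \citet{dai} and \citet{hikima}. \citet{liulilui} gave lower bounds. Safety constraints were added by \citet{qsafe} and, for linear models and against the true optimum, by \citet{zhang}. All of these results assume exact oracles and exact inverses.

\citet{chencai} study quantum bandits under hardware noise, and identify the combination of noise-aware estimation with optimal regret as an open direction. \citet{buchholz} show that the speedup for best-arm identification can vanish when rewards are redrawn at every query. Dynamic regret under changing means is studied in \citet{nonstat}. In our setting the means stay nearly fixed and everything else about the oracle may change.

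\subsection{Quantum Mean Estimation with Imperfect Oracles}

With an exact oracle, $\mathcal O(1/\eps)$ queries estimate a bounded mean \citep{bhmt,montanaro}, and $\mathcal O(\sigma/\eps)$ queries suffice for variance $\sigma^2$ \citep{ko}. Noise-aware versions fit a parametric model, typically depolarizing noise, or tailor the noise to such a model \citep{tanaka,dalal,labib}. They aim at the mean of the noiseless circuit. We assume no noise model and aim at the mean of the sampler as it actually runs, which is also the target of classical Monte Carlo.

Two papers are closest to ours. \citet{tangwright} prove that without an inverse there is no speedup in high dimension. \citet{hu} study a sequence of different oracles with nearly equal means. They obtain $\mathcal O(\eps^{-1}\log(1/\eps))$ queries when each oracle can be used $\Omega(\log(1/\eps))$ times, exactly and with its exact inverse. They leave open whether a constant number of uses allows a speedup for means bounded away from $0$ and $1$. Theorem~\ref{thm:est} shows that three uses give $\mathcal O(1/\eps)$ queries, with a smaller constant in the permitted spread of the means. It also covers sequences in which no oracle is ever repeated. To our knowledge, it is the first estimator with a quantum speedup that remains valid for an arbitrary untrusted inverse.

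Several ideas come from elsewhere. Weak coupling to a pointer recalls protective measurement \citep{av}. Our error flag is related to echo verification \citep{polla} and to error correction in metrology \citep{zhou}. Hidden random tests are the spot checks of randomness expansion \citep{millershi}. Repeated recentering is used by \citet{ko}. Scaling an optimistic action toward a safe point follows \citet{hutchinson}, and the stage count is an eluder argument \citep{russo}. The lower bounds combine the hybrid method \citep{bbbv}, channel simulation \citep{demko} and bump functions \citep{scarlett}. The crossover from $1/\eps$ to $p/\eps^2$ is familiar in metrology with known noise. What is new is attaining it, with valid error bars, for an unknown adversarial device.

\section{Self-Certifying Quantum Safe-Set Bayesian Optimization}\label{sec:method}

\subsection{Problem Definition and Formulation}

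Let $\mathcal X=[0,1]^d$ be the normalized force domain. The objective $f$ and the safety margin $g$ are the means of responses with values in $[0,1]$. A setting $x$ is safe if $g(x)\ge h$, for a known threshold $h$. The learner makes $T$ queries at classically chosen settings $x^{(1)},\dots,x^{(T)}$. Its regret is
\[
R_T=\sum_{t=1}^T\bigl(f^*-f(x^{(t)})\bigr),\qquad f^*=\max\{f(x):g(x)\ge h\}.
\]
Every query is charged, whichever function and direction it concerns.

\begin{assumption}\label{as:f}
The functions $f$ and $g$ lie in a known set $\mathcal H$ of continuous functions $\mathcal X\to[0,1]$ that is compact in the uniform norm. The function $f$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, the function $g$ is concave, and $g(x_0)\ge h+\tau$. The quantities $\Lambda$, $x_0$ and $\tau>0$ are known.
\end{assumption}

Concavity is natural for shape control. Under linear elasticity the stress is affine in the forces, and the Tsai--Wu index is a convex quadratic in the stress. The unloaded structure provides $x_0$.

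We say that $\mathcal H$ has \emph{profile} $(m,M)$ if, for each $\alpha\ge T^{-2}$, the domain can be covered by $M(\alpha)$ cells with the following property. On each cell there is a linear space of bounded functions, of dimension at most $m$, that approximates every member of $\mathcal H$ uniformly to within $\alpha$. For a kernel $K$, the \emph{kernel class} consists of the $[0,1]$-valued functions $\frac12+u$ with reproducing kernel norm $\|u\|_K\le B$.

\subsection{The Proposed Method}

\subsubsection{Overview}

The method has three layers. An echo turns the mean response into a small phase on one memory qubit. A run accumulates this phase over many echoes, and interleaves test echoes that measure how much the device could have disturbed it. The BO loop uses the resulting intervals to certify and select force settings.

\subsubsection{Quantum Oracle and Access Model}

The learner has a finite-dimensional register $\reg S$ with a blank state $\ket0$ and a known response observable $Y$, where $0\preceq Y\preceq I$. To make a query, it hands $\reg S$ to the device with a classical label. The label names a setting $x$, one of the functions $f,g$, and a direction, forward or inverse. At query $t$ the device applies an isometry
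\[
V_t:\reg S\otimes\reg E_{t-1}\to\reg S\otimes\reg E_t ,
\]
which may depend on all labels so far. Here $\reg E_t$ is the private memory of the device, including its environment. This covers noise that varies in time, is correlated, or is adversarial. The learner's own gates, coins and memory are trusted.

\begin{assumption}[Calibration with tolerance $b$]\label{as:cal}
Let $\mu$ be the value $f(x)$ or $g(x)$ named by the label. Every forward query satisfies
\[
\bigl\|(\bra0\otimes I)\,V_t^\dagger(Y\otimes I)V_t\,(\ket0\otimes I)-\mu I\bigr\|\le b .
\]
\end{assumption}

In words, an ordinary sample has mean within $b$ of $\mu$, whatever the state of the device. Classical averaging needs the same condition. We assume nothing about inverse queries, or about forward queries on other inputs.

The next quantity affects only the cost. Suppose that queries $3\ell-2,3\ell-1,3\ell$ are forward, inverse and forward for the same setting and function. Write $V_1,V_2,V_3$ for their isometries. The \emph{defect} $\rho_\ell$ is the supremum, over all such labels and all earlier labels, of
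\[
\inf_{U,J_1,J_2,J_3}\max\bigl\{\|V_1-U\otimes J_1\|,\ \|V_2-U^\dagger\otimes J_2\|,\ \|V_3-U\otimes J_3\|\bigr\}.
\]
Here $U$ is a unitary on $\reg S$, which may differ from one triple to the next, and the $J_i$ are isometries between the memory spaces. Always $\rho_\ell\le2$. Put $Q_T=\sum_{\ell\le T/3}\rho_\ell^2$. The device has \emph{defect rate} $p$ if $\rho_\ell^2\le p$ for all $\ell$.

Tab.~\ref{tab:defect} lists examples. Its last row uses the fact that channels at diamond distance $p$ have Stinespring isometries at distance $\sqrt p$, in the sense of an infimum \citep{ksw}.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Device & Defect\\
\midrule
Unrelated exact oracles, each used three times in a row & $Q_T=0$\\
Drifting unitary $O_t$ or its inverse at time $t$ & $Q_T\le\sum_{t<T}\|O_{t+1}-O_t\|^2$\\
Exact $O$, with inverse $\widetilde O^\dagger$ taken from a surrogate & $\rho_\ell^2\le\|O-\widetilde O\|^2$\\
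Exact oracle with $n$ corrupted queries & $Q_T\le4n$\\
Memoryless channels within diamond distance $p$ of $O^{\pm1}$ & $\rho_\ell^2\le p$\\
\bottomrule
\end{tabular}
\caption{Examples of imperfect devices. Norms are maximized over settings and functions.}
\label{tab:defect}
\end{table}

\subsubsection{Quantum Mean Estimation}

Fix a setting and a function, with mean $\mu$. Let $\hat\mu\in[0,1]$ be the current estimate. Let $\reg H$ consist of $\reg S$ and one more qubit, and define
\[
Z=(Y-\hat\mu I)\otimes\sigma_z+\sqrt{I-(Y-\hat\mu I)^2}\otimes\sigma_x,\qquad \ket o=\ket0\ket0,\qquad P=\ket o\!\bra o .
\]
Then $Z=Z^\dagger$ and $Z^2=I$. Compressing $Z$ to the state $\ket0$ of the added qubit gives $Y-\hat\mu I$. Queries act on the part $\reg S$ of $\reg H$.

\paragraph{Echo with angle $\kappa$.}
\begin{enumerate}
\item Prepare $\reg H$ and a copy $\reg H'$ in $\ket o$, and a flag qubit $\reg F$ in $\ket0$. Make a forward query.
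\item Apply $e^{-i\kappa\,\sigma_x\otimes Z}$ to $\reg F\reg H$. Make an inverse query.
\item Apply $I\otimes P+\sigma_x\otimes(I-P)$ to $\reg F\reg H$. Then swap $\reg H$ and $\reg H'$, controlled on $\reg F$ being $\ket1$.
\item Make a forward query and apply $e^{i\kappa Z}$ to $\reg H$. Discard $\reg F$, $\reg H$ and $\reg H'$.
\end{enumerate}

Step 3 is what protects validity. At $\kappa=0$, it makes the input of the last query exactly blank, whatever the first two queries did. Let $\Phi_\kappa$ be the isometry that the echo defines, from the device memory to the new memory and the discarded registers.

\begin{lemma}[Echo identity]\label{lem:echo}
Under Assumption~\ref{as:cal}, each echo has operators $N=N^\dagger$ and $W$, independent of $\kappa$, such that $\|N-(\mu-\hat\mu)I\|\le b$ and, for every real $k$,
\begin{align}
\Phi_{-k}^\dagger\Phi_k&=I+i\sin(2k)\,N-\sin^2(k)\,W^\dagger\bigl(I+e^{2ikZ}\bigr)W,\label{eq:identity}\\
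\Phi_{\pi/4}-\Phi_{-\pi/4}&=-iZW.\label{eq:test}
\end{align}
If the echo has defect at most $\rho$, then $\frac14\|W\|^2\le\|N\|^2+41\rho^2$.
\end{lemma}

If a qubit selects the sign of $\kappa=\pm k$, then \eqref{eq:identity} describes the change in its coherence. The term of first order in $k$ is the desired signal, on any calibrated device. All remaining effects of the device enter through $W$ and carry a factor $\sin^2k$. By \eqref{eq:test}, the size of $W$ can be measured.

\paragraph{Run with radius $\Delta$ and level $j$.}
Let $n_j=\lceil32\cdot2^j/\Delta\rceil$, and choose $k\in(0,\pi/4]$ with $\sin2k=4/(n_j\Delta)$. Prepare a memory qubit $\reg M$ in $\ket+$. In each of $n_j$ slots, toss a private fair coin and perform one of the following.
\begin{itemize}
\item \emph{Signal.} Perform an echo with $\kappa=k$ if $\reg M$ is $\ket0$, and $\kappa=-k$ if it is $\ket1$.
\item \emph{Test.} Perform an echo with $\kappa=\pm\pi/4$, controlled in the same way by a fresh qubit in $\ket+$. Measure that qubit in the basis $\ket\pm$. The outcome $\ket-$ is an \emph{alarm}.
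\end{itemize}
Abort as soon as there have been $4^j$ alarms. If the run is not aborted, measure $\reg M$ in the basis $(\ket0\mp i\ket1)/\sqrt2$ and return the \emph{vote} $\pm1$. Only the learner's gates are controlled, and the queries never are. A higher level uses a weaker coupling and tolerates more alarms.

\begin{algorithm}[ht]
\caption{Self-Certifying QMC}\label{alg:est}
\begin{algorithmic}[1]
\Require accuracy $\eps$, failure probability $\delta$
\State $\hat\mu\gets\frac12$, $\Delta\gets\frac12$. Let $i_0$ be the least integer with $\frac12(\frac34)^{i_0}\le\eps$.
\For{steps $i=i_0,i_0-1,\dots,1$}
\For{levels $j=0,1,2,\dots$}
\State $r_{ij}\gets\lceil6\ln(6i^2(j+1)^2/\delta)\rceil$. Perform $3r_{ij}$ runs with radius $\Delta$ and level $j$.
\If{at least $2r_{ij}$ of them return a vote}
\State Let $v$ be the majority vote, with ties broken arbitrarily.
\State $\hat\mu\gets\hat\mu+v\Delta/4$, $\Delta\gets3\Delta/4$. Go to the next step.
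\EndIf
\EndFor
\EndFor
\State \Return $\hat\mu$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Mean estimation with an untrusted device]\label{thm:est}
Let $0<\eps<\frac12$, $0<\delta\le\frac13$ and $L=\ln(\delta^{-1}\log_2(4/\eps))$. Let the device satisfy Assumption~\ref{as:cal} with $b\le\eps/32$. Algorithm~\ref{alg:est} always stops within $CL/\eps^2$ queries. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] The output satisfies $|\hat\mu-\mu|\le\eps$.
\item[(b)] At every moment, the number $n$ of queries made and the sum $Q$ of the squared defects of the completed echoes satisfy
\[
n\le C\,\frac{\ln(1/\delta)+\sqrt{LQ}}{\eps}.
\]
In particular, for defect rate $p$,
\[
n\le C\Bigl(\frac{\ln(1/\delta)}{\eps}+\frac{pL}{\eps^2}\Bigr).
\]
\end{enumerate}
The constant $C$ is universal.
\end{theorem}

The proof is in Appendix~\ref{app:est}. In the example of Sec.~\ref{sec:intro}, the bias of order $\rho$ disappears, at an additional cost of $\tO(\rho^2/\eps^2)$ queries. More generally, the quadratic speedup is intact for $\eps\ge p$. For smaller $\eps$, the cost is still about $p$ times the worst-case classical cost.

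\subsubsection{Safe BO Loop with Certified Estimation}

Let $\mathcal H$ have profile $(m,M)$, let $b$ be a known calibration tolerance, and set
\[
n_0=\lceil m\log_2(33mT^3)\rceil,\qquad \Gamma=17\sqrt{n_0},\qquad \eta_0=\max\{1/T,\,32\Gamma b\}.
\]
Let $\mathcal F_1$ and $\mathcal G_1$ be the sets of candidates for $f$ and $g$ that Assumption~\ref{as:f} allows. Algorithm~\ref{alg:bo} shrinks these sets. They remain compact, so the extrema below are attained.

\begin{algorithm}[ht]
\caption{Self-Certifying Quantum Safe-Set BO}\label{alg:bo}
\begin{algorithmic}[1]
\For{stages $s=1,2,\dots$, until $T$ queries have been made}
\State If $\mathcal F_s$ or $\mathcal G_s$ is empty, spend all remaining queries at $x_0$.
\State Choose $(\tilde x,\tilde f,\tilde g)\in\mathcal X\times\mathcal F_s\times\mathcal G_s$ maximizing $\tilde f(\tilde x)$ subject to $\tilde g(\tilde x)\ge h$.
\State Let $\underline g_s(x)=\min_{g'\in\mathcal G_s}g'(x)$.
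\State Let $x_s=x_0+\gamma_s(\tilde x-x_0)$, with $\gamma_s\in[0,1]$ maximal subject to $\underline g_s(x_s)\ge h$.
\State Let $w_s$ be the larger diameter of $\{f'(x_s):f'\in\mathcal F_s\}$ and $\{g'(x_s):g'\in\mathcal G_s\}$.
\State If $w_s\le\eta_0$, spend all remaining queries at $x_s$.
\State Estimate $f(x_s)$ and $g(x_s)$ by Algorithm~\ref{alg:est} with parameters $(w_s/\Gamma,\ \delta/T)$.
\State Form $\mathcal F_{s+1}$ and $\mathcal G_{s+1}$ by keeping the functions within $w_s/\Gamma$ of these estimates at $x_s$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Safety on every calibrated device]\label{prop:safe}
Under Assumptions~\ref{as:f} and~\ref{as:cal}, for $\delta\le\frac13$, all queries of Algorithm~\ref{alg:bo} are safe with probability at least $1-\delta$, whatever the defects are.
\end{proposition}

\begin{proof}
At most $T$ calls to Algorithm~\ref{alg:est} begin. Each has accuracy $w_s/\Gamma>32b$, so Theorem~\ref{thm:est} applies conditionally on the past. With probability at least $1-\delta$, its conclusions hold for all calls. On this event $f\in\mathcal F_s$ and $g\in\mathcal G_s$ for every $s$. Hence $g(x_s)\ge\underline g_s(x_s)\ge h$.
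\end{proof}

\begin{theorem}[Bounded noise regret with an untrusted device]\label{thm:regret}
In the setting of Proposition~\ref{prop:safe}, let $T\ge\Gamma$ and $L_T=\ln(T/\delta)$. With probability at least $1-\delta$, all queries are safe and, for every $\eta\ge\eta_0$,
\[
R_T\le\Bigl(1+\frac\Lambda\tau\Bigr)\Bigl[\eta T+C\Gamma\bigl(L_TD+\sqrt{L_TDQ_T}\bigr)\Bigr],
\qquad D=n_0\log_2(2T)\,M(\eta/\Gamma).
\]
\end{theorem}

\begin{corollary}\label{cor:kernels}
Let $b=0$ and let $\mathcal H$ be a kernel class. Hiding logarithms and factors that depend on $\Lambda/\tau$, on $B$ and, in the last two cases, on the kernel and on $d$,
\[
R_T=\begin{cases}
\tO\bigl(d^{3/2}+d\sqrt{Q_T}\bigr)&\text{for the linear kernel},\\[2pt]
\tO\bigl(1+\sqrt{Q_T}\bigr)&\text{for the SE kernel},\\[2pt]
\tO\bigl(T^{\frac d{\nu+d}}+Q_T^{\frac\nu{2\nu+d}}\,T^{\frac d{2\nu+d}}\bigr)&\text{for the Mat\'ern-$\nu$ kernel}.
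\end{cases}
\]
A tolerance $b>0$ adds $\tO(\Gamma bT)$.
\end{corollary}

Both are proved in Appendix~\ref{app:regret}. The algorithm does not know $Q_T$. Substituting $Q_T\le pT$ gives the rates in the abstract. At $p=1$ these are the classical rates, up to logarithms.

\section{Lower Bounds}\label{sec:lower}

The following bounds hold even if the learner knows $p$ and may make controlled queries. They use a two-qubit register $\reg S$, devices with $b=0$, and a constraint under which every setting is safe. The proofs are in Appendix~\ref{app:lower}.

\subsection{Bounded Noise}

\begin{theorem}\label{thm:lower}
Let $p\in[0,1]$.
\begin{enumerate}
\item[(a)] Let $\eps\le\frac18$. Suppose that, on every calibrated device of defect rate $p$, an estimator returns an $\eps$-accurate value within $n$ queries with probability at least $\frac23$. Then $n\ge c\,(1/\eps+p/\eps^2)$.
\item[(b)] Let $\mathcal H$ be a kernel class with $B>0$, let $\Lambda>0$ and let $h\le\frac12-\tau$. For every learner, some instance with defect rate $p$ has, with probability at least $\frac14$,
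\[
R_T\ge\begin{cases}
c\,\bigl(1+\sqrt{pT}\bigr)&\text{for the linear and SE kernels},\\[2pt]
c\,\bigl(T^{\frac d{\nu+d}}+p^{\frac\nu{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\bigr)&\text{for the Mat\'ern kernel with }\nu\ge1.
\end{cases}
\]
Here $c$ does not depend on $p$ or $T$.
\end{enumerate}
\end{theorem}

Taking $p=Q/T$ shows that the dependence of Corollary~\ref{cor:kernels} on $Q_T$ and $T$ is optimal up to logarithms in these cases.

\subsection{Bounded Variance}

\citet{qsafe} also obtain polylogarithmic regret when only the variance of the response is bounded. That guarantee has no robust counterpart.

\begin{theorem}\label{thm:var}
Let $p,\sigma\in(0,1]$. Drop the condition $Y\preceq I$, and require instead that every ordinary sample have variance at most $\sigma^2$.
\begin{enumerate}
\item[(a)] For $\eps\le\sigma\sqrt p/16$, estimation as in Theorem~\ref{thm:lower}(a) needs $n\ge c\,\sigma^2/\eps^2$ queries.
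\item[(b)] Let $T\ge1/p$, and let $f$ be a known constant plus a function of norm at most $B$ for the linear or SE kernel. For every learner, some instance with defect rate $p$ has $R_T\ge c\,\sigma\sqrt T$ with probability at least $\frac14$.
\end{enumerate}
The constants do not depend on $p$.
\end{theorem}

\subsection{Discussion}

The two noise models behave differently because rare faults can carry all the variance of an unbounded response. For a bounded response they can carry only an amount of order $p$. Gaussian measurement noise falls on the favorable side. Clipping it at $\mathcal O(\sigma\sqrt{\log(2+\sigma/\eps)})$ beyond the range of the mean shifts the mean by at most $\eps/32$, so Theorem~\ref{thm:est} applies after rescaling.

The results have limits. They do not create coherent access: a purely classical experiment generally has a defect of order one, and the estimator then works at the classical rate. They do not correct noise that shifts the mean of ordinary samples, since such a shift can be indistinguishable from a change in $f$ or $g$. The learner's gates and its memory qubit must be reliable. Finally, we count queries only. The constants are large, Algorithm~\ref{alg:bo} is not claimed to be computationally efficient, and we report no experiments.

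\section{Conclusion}\label{sec:conclusion}

A safety certificate from quantum Monte Carlo need not depend on a stable oracle or a correct inverse. The assumption that justifies classical averaging is enough, and imperfections of the device can be paid for in queries alone. For bounded responses, the price is determined up to logarithms by the accumulated squared defect. For responses with only bounded variance, the speedup is lost at long horizons. Two questions remain open: whether the $\log\log(1/\eps)$ factor is necessary when $p$ is unknown, and how much noise in the learner's own gates can be tolerated.

\appendix

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:echo}]
We regard all states as linear maps of the incoming device memory, and omit identity factors. Put $\psi=V_1\ket o$, $u=V_2\psi$ and $v=V_2Z\psi$. These are isometries. After step 2, the state of $\reg F$, $\reg H$ and the device is
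\[
\cos\kappa\,\ket0u-i\sin\kappa\,\ket1v .
\]
Let $G$ be the unitary of step 3, and put $\xi=G(\ket0u\ket o_{\reg H'})$ and $\zeta=G(\ket1v\ket o_{\reg H'})$. These are isometries with orthogonal ranges, because the flags were orthogonal before $G$. Moreover,
\begin{equation}\label{eq:blank}
P\xi=\xi .
\end{equation}
Indeed, $Pu$ keeps the flag $0$ and stays in $\reg H$, whereas $(I-P)u$ receives the flag $1$ and is exchanged for $\ket o$.

Define
\[
\Xi=V_3\xi,\qquad\Upsilon=V_3\zeta,\qquad N=\Xi^\dagger Z\Xi,\qquad W=Z\Upsilon-\Xi .
\]
By \eqref{eq:blank}, $\xi$ is $\ket o_{\reg H}$ tensored with an isometry into the other registers. Assumption~\ref{as:cal} for $V_3$ therefore gives $\|N-(\mu-\hat\mu)I\|\le b$. Since $\Xi^\dagger\Upsilon=0$ and $\Xi+W=Z\Upsilon$ is an isometry,
\begin{equation}\label{eq:relations}
\Xi^\dagger ZW=-N,\qquad \Xi^\dagger W+W^\dagger\Xi=-W^\dagger W .
\end{equation}
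Substituting $\Upsilon=Z(\Xi+W)$ gives
\[
\Phi_\kappa=e^{i\kappa Z}(\cos\kappa\,\Xi-i\sin\kappa\,\Upsilon)=\Xi-i\sin\kappa\,Ze^{i\kappa Z}W .
\]
Thus $\Phi_\kappa-\Phi_{-\kappa}=-i\sin(2\kappa)ZW$, which proves \eqref{eq:test}. Also,
\[
\Phi_{-k}^\dagger\Phi_k=I-i\sin k\,\bigl(\Xi^\dagger Ze^{ikZ}W+W^\dagger Ze^{ikZ}\Xi\bigr)-\sin^2k\;W^\dagger e^{2ikZ}W .
\]
We have $Ze^{ikZ}=\cos k\,Z+i\sin k\,I$. By \eqref{eq:relations}, the bracket equals $-2\cos k\,N-i\sin k\,W^\dagger W$. This proves \eqref{eq:identity}.

For the last claim, suppose that $V_1,V_2,V_3$ are within $\rho$ of $U\otimes J_1$, $U^\dagger\otimes J_2$, $U\otimes J_3$. Write $\Xi_0,\Upsilon_0,W_0$ for the operators obtained from the latter three isometries, and put $a_0=\bra oU^\dagger ZU\ket o$. Omitting the common factor $\ket o_{\reg H'}\otimes J_3J_2J_1$,
\[
\Xi_0=\ket0U\ket o,\qquad \Upsilon_0=\ket0(Z-a_0)U\ket o+a_0\ket1U\ket o .
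\]
Hence $W_0=a_0(\ket1-\ket0)ZU\ket o$ and $\|W_0\|=\sqrt2|a_0|$. Replacing the queries one at a time gives $\|\Xi-\Xi_0\|\le3\rho$ and $\|\Upsilon-\Upsilon_0\|\le3\rho$. By \eqref{eq:blank}, $\xi^\dagger U^\dagger ZU\xi=a_0I$, so $|a_0|\le\|N\|+2\rho$. Therefore $\|W\|\le\sqrt2\|N\|+9\rho$, and $\frac14\|W\|^2\le\|N\|^2+41\rho^2$. Finally let $\rho$ decrease to the defect.
\end{proof}

By \eqref{eq:test}, the alarm outcome of a test acts on the device memory as $-iZW/2$. Its measurement operator is thus $W^\dagger W/4$.

\begin{lemma}[One run]\label{lem:run}
Put $a=\mu-\hat\mu$. Suppose that $\Delta\le\frac12$, $b\le\Delta/32$ and $\Delta/2\le|a|\le\Delta$. Conditionally on everything before a run, the probability that it returns the vote $-\operatorname{sign}(a)$ is at most $\frac16$.
\end{lemma}

\begin{proof}
Write $n=n_j$ and $\theta=\frac a2\sin2k=2a/(n\Delta)$. Consider a fictitious run that agrees with the real one until an abort. After an abort, it multiplies the component $\ket0$ of $\reg M$ by $e^{i\theta}$ in each remaining slot, and then votes. Every real vote is also a fictitious vote, so it suffices to bound the error of the fictitious run.

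Purify the initial state, the coins and the tests. After $t$ slots the state is $(\ket0\Psi_t^++\ket1\Psi_t^-)/\sqrt2$, with unit vectors $\Psi_t^\pm$. Put $z_t=\braket{\Psi_t^-|\Psi_t^+}$, so that $z_0=1$. The final vote is $\pm1$ with probability $(1\pm\operatorname{Im}z_n)/2$.

Let $\Pi$ project onto the records in which the run is still active after $t$ slots. On these records the labels are the same. The next echo therefore has fixed operators $N$ and $W$, which do not depend on the coin and which commute with $\Pi$. A test applies the same isometry to $\Psi_t^+$ and $\Psi_t^-$. Hence
\[
z_{t+1}=\bra{\Psi_t^-}\Bigl[\tfrac12\bigl(I+\Phi_{-k}^\dagger\Phi_k\bigr)\Pi+e^{i\theta}(I-\Pi)\Bigr]\ket{\Psi_t^+}.
\]
The probability of an alarm in slot $t+1$ is
\[
q_{t+1}=\tfrac12\cdot\tfrac14\cdot\tfrac12\bigl(\|W\Pi\Psi_t^+\|^2+\|W\Pi\Psi_t^-\|^2\bigr).
\]
Now use \eqref{eq:identity}, together with $|1+i\theta-e^{i\theta}|\le\theta^2/2$ and $\|I+e^{2ikZ}\|\le2$. This gives
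\begin{align*}
|z_{t+1}-e^{i\theta}z_t|
&\le\frac{\theta^2}2+\frac b2\sin2k+\sin^2k\;\|W\Pi\Psi_t^-\|\,\|W\Pi\Psi_t^+\|\\
&\le\frac{\theta^2}2+\frac b2\sin2k+8q_{t+1}\sin^2k .
\end{align*}
The sum of the $q_t$ is the expected number of alarms. It is at most $4^j$, on any device, because of the abort rule. Also $|\theta|\le2/n$, $n\Delta\ge32\cdot2^j$, and $\sin^2k\le\frac12\sin^22k=8/(n\Delta)^2$. Summing over $t$,
\[
|z_n-e^{in\theta}|\le\frac2n+\frac{2b}\Delta+\frac{64\cdot4^j}{(n\Delta)^2}\le\frac1{32}+\frac1{16}+\frac1{16}=\frac5{32}.
\]
Finally, $|n\theta|=2|a|/\Delta\in[1,2]$, so $\operatorname{sign}(a)\sin(n\theta)\ge\sin1>0.84$. The wrong vote has probability at most $\frac12(0.16+\frac5{32})<\frac16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\Delta_i$ be the radius in step $i$. Then $\eps(4/3)^{i-1}<\Delta_i\le\frac12$, and so $b\le\Delta_i/32$. The total movement of $\hat\mu$ is less than $\frac12$, so $\hat\mu$ stays in $[0,1]$.

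\emph{Termination.} We have $n_j\le33\cdot2^j/\Delta_i$. Once $2^j>33/\Delta_i$, it follows that $4^j>n_j$, and no run can abort. Every level reached thus has $2^j\le66/\Delta_i$ and $r_{ij}\le CL$. The queries of step $i$, up to the end of level $j$, number at most
\begin{equation}\label{eq:cost}
9\sum_{j'\le j}r_{ij'}n_{j'}\le600\,r_{ij}2^j/\Delta_i .
\end{equation}
Summing over $i$ gives the bound $CL/\eps^2$.

\emph{Two bad events.} Consider level $j$ of step $i$, and write $r=r_{ij}$ and $\Delta=\Delta_i$. Suppose that $|a|\le\Delta$, where $a=\mu-\hat\mu$. This holds in the first step.

The first bad event is that $|a|\ge\Delta/2$ and at least $r$ of the $3r$ runs return the wrong vote. By Lemma~\ref{lem:run} and the Azuma--Hoeffding inequality, its probability is at most $\exp(-2(r/2)^2/(3r))=e^{-r/6}$.

For the second, let $A$ be the number of alarms at this level, and let $Q'$ be the sum of the squared defects of its echoes. By Lemma~\ref{lem:echo}, given the past, the slot using echo $\ell$ raises an alarm with probability at most
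\[
\bar q_\ell=\tfrac12\bigl((33\Delta/32)^2+41\rho_\ell^2\bigr).
\]
Hence $2^{\#\text{alarms}}\exp(-\sum\bar q_\ell)$ is a supermartingale. By Markov's inequality and $1/\ln2\le2$, outside an event of probability $e^{-r/6}$,
\begin{equation}\label{eq:alarms}
A\le3rn_j(33\Delta/32)^2+41Q'+r/3\le(53\cdot2^j+\tfrac13)\,r+41Q' .
\end{equation}
The failure of \eqref{eq:alarms} is the second bad event. The probability that some bad event occurs in a step that begins with $|a|\le\Delta$ is at most
\[
2\sum_{i\ge1}\sum_{j\ge0}\frac\delta{6i^2(j+1)^2}<\delta .
\]
Assume from now on that none does.

\emph{Accuracy.} The majority among at least $2r$ votes has at least $r$ votes. So $v=+1$ implies $a>-\Delta/2$, and $v=-1$ implies $a<\Delta/2$. In both cases $|a-v\Delta/4|\le3\Delta/4$. By induction, $|a|\le\Delta$ holds in every step and at the end. This proves (a).

\emph{Cost.} If level $j$ does not end the step, then more than $r$ runs aborted, so $A\ge r4^j$. For $j\ge7$ we have $53\cdot2^j+\frac13\le4^j/2$. Then \eqref{eq:alarms} gives $r_{ij}4^j\le82Q'$.

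Now consider any moment, and let $j$ be the highest level begun so far in step $i$. If $j\le7$, then $r_{ij}2^j\le C\ln(2i/\delta)$. If $j\ge8$, then $r_{ij}\le2r_{i,j-1}$ and level $j-1$ did not end the step, so
\[
r_{ij}2^j\le4\,r_{i,j-1}2^{j-1}\le4\sqrt{82\,r_{i,j-1}Q}\le C\sqrt{LQ}.
\]
Insert these bounds in \eqref{eq:cost}, and sum over $i$ using $1/\Delta_i\le(3/4)^{i-1}/\eps$. This proves the first inequality of (b). For defect rate $p$ we have $Q\le pn$, and solving for $n$ proves the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We work on the event in the proof of Proposition~\ref{prop:safe}.

\begin{lemma}\label{lem:gap}
At every stage, $f^*-f(x_s)\le(1+\Lambda/\tau)\,w_s$.
\end{lemma}

\begin{proof}
We first show that $(1-\gamma_s)\tau\le w_s$. This is clear if $\gamma_s=1$. Otherwise $\underline g_s(x_s)=h$, since $\underline g_s$ is continuous by compactness of $\mathcal G_s$. By concavity, $\tilde g(x_s)\ge h+(1-\gamma_s)\tau$. The claim follows from the definition of $w_s$.

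The true functions and the true optimum are admissible in the choice of $(\tilde x,\tilde f,\tilde g)$. Therefore
\[
f^*\le\tilde f(\tilde x)\le\tilde f(x_s)+\Lambda(1-\gamma_s)\le f(x_s)+w_s+\Lambda w_s/\tau .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
For $\eta\ge\eta_0$, at most $D=n_0\log_2(2T)M(\eta/\Gamma)$ stages have $w_s>\eta$.
\end{lemma}

\begin{proof}
Take the cover at accuracy $\eta/\Gamma\ge T^{-2}$. Since $w_s\le1$, the stages in question fall into at most $\log_2(2T)$ ranges $w_s\in(\eta',2\eta']$, with $\eta\le\eta'<1$. It suffices to show that one cell and one range contain fewer than $n_0$ stages. Suppose instead that they contain stages at points $y_1,\dots,y_{n_0}$, in time order. Then $n_0\le T$.

For each $i$, two functions that were candidates at that stage differ by more than $\eta'$ at $y_i$. They differ by at most $4\eta'/\Gamma$ at each $y_j$ with $j<i$. The difference of their approximants is a function $v_i$ in the linear space of the cell, with
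\[
\|v_i\|_\infty\le2,\qquad|v_i(y_i)|\ge\eta'(1-2/\Gamma)\ge\tfrac{15}{17}\eta',\qquad|v_i(y_j)|\le6\eta'/\Gamma\quad(j<i).
\]
By Auerbach's lemma, this space has a basis of functions of uniform norm one whose coordinate functionals also have norm one. Let $\phi(x)\in\mathbb R^m$ list the basis functions, padded with zeros. Then $\|\phi(x)\|_2^2\le m$, and $v_i=\theta_i^\top\phi$ with $\|\theta_i\|_2^2\le4m$.

Put $\lambda=\eta'^2/(32m)$ and $\Sigma_i=\lambda I+\sum_{j<i}\phi(y_j)\phi(y_j)^\top$. Then
\[
\theta_i^\top\Sigma_i\theta_i\le4m\lambda+36n_0\eta'^2/\Gamma^2\le\eta'^2/4 .
\]
Since $v_i(y_i)^2\ge\frac34\eta'^2$, the Cauchy--Schwarz inequality gives $\phi(y_i)^\top\Sigma_i^{-1}\phi(y_i)\ge3$. Hence $\det\Sigma_{i+1}\ge4\det\Sigma_i$. Bounding the determinant by the trace, and using $\eta'\ge1/T$,
\[
4^{n_0}\le(1+n_0/\lambda)^m\le(33mT^3)^m\le2^{n_0}.
\]
This is a contradiction.
\end{proof}

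\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By Lemma~\ref{lem:gap}, the stages with $w_s\le\eta$ contribute at most $(1+\Lambda/\tau)\eta T$ in total. This includes any final stage with $w_s\le\eta_0$.

Consider a stage with $w_s>\eta$, and let $Q^{(s)}$ be the sum of its squared defects. Its accuracy is at least $T^{-2}$. By Theorem~\ref{thm:est}(b), it makes at most
\[
C\,\frac\Gamma{w_s}\Bigl(L_T+\sqrt{L_TQ^{(s)}}\Bigr)
\]
queries, even if the horizon interrupts it. By Lemma~\ref{lem:gap}, its regret is at most $(1+\Lambda/\tau)C\Gamma(L_T+\sqrt{L_TQ^{(s)}})$. There are at most $D$ such stages, and $\sum_sQ^{(s)}\le Q_T$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernels}]
For the linear kernel, take $M=1$, $m=d+1$ and $\eta=\eta_0$.

For the SE kernel with length scale $l$, use the features $e^{-|x|^2/(2l^2)}x^\beta/(l^{|\beta|}\sqrt{\beta!})$, indexed by multi-indices $\beta$. The squares of those with $|\beta|>q$ sum to at most $(d/l^2)^{q+1}/(q+1)!$. Truncating at degree $q=\mathcal O(\log T)$ therefore gives error at most $T^{-2}$. So $M=1$ and $m=\mathcal O(\log^dT)$, and we take $\eta=\eta_0$.

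The Mat\'ern space is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm \citep{wendland}. On a cube of side $s$, each of its members $u$ is uniformly within $Cs^\nu\|u\|_K$ of a polynomial of degree less than $\lceil\nu+d/2\rceil$. This is the Bramble--Hilbert lemma \citep{dupont} combined with the Sobolev embedding. Thus $m=\mathcal O(1)$ and $M(\alpha)=\mathcal O(1+\alpha^{-d/\nu})$. Theorem~\ref{thm:regret} gives
\[
R_T=\tO\bigl(\eta T+\eta^{-d/\nu}+\eta^{-d/(2\nu)}\sqrt{Q_T}\bigr)
\]
for $\eta_0\le\eta\le1$. Take $\eta=\max\{T^{-\nu/(\nu+d)},\,(Q_T/T^2)^{\nu/(2\nu+d)},\,\eta_0\}$. If this exceeds one, the claim is trivial. In all three cases $\eta_0T\le1+32\Gamma bT$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:var}}\label{app:lower}

\paragraph{The hard devices.}
Let $\reg S$ be two qubits and $Y=I\otimes\ket1\!\bra1$. Let $R_\beta$ be the real rotation by $\beta$, and define
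\[
U_\beta=\ket0\!\bra0\otimes R_\beta+\ket1\!\bra1\otimes\sigma_x,\qquad O^\pm_{\alpha,\beta}=U_\beta\,(e^{\pm i\alpha\sigma_x}\otimes I),\qquad\alpha,\beta\in[0,\pi/2].
\]
At each query the device draws a fresh fair sign and applies $O^\pm_{\alpha,\beta}$ or its inverse, as requested. For either sign, an ordinary sample has mean $1-\cos^2\alpha\cos^2\beta$. Let $V_{\alpha,\beta}$ be the isometry that keeps the sign, in uniform superposition, in a fresh qubit of the device. For both directions, averaging over the sign gives
\[
V_{\alpha,\beta}^\dagger V_{\alpha',\beta}=\cos(\alpha-\alpha')\,I,\qquad\|I-V_{0,\beta}^\dagger V_{0,\beta'}\|\le|\beta-\beta'| .
\]
Comparison with $V_{0,\beta}$ shows that the squared defect is at most $2(1-\cos\alpha)\le2\sin^2\alpha$.

Suppose that $q=\sin^2\alpha$ and $q'=\sin^2\alpha'$ lie in $[p/8,3p/8]$, with $p>0$. Then both devices have defect rate $p$. On this interval $(d\alpha/dq)^2=1/(4q(1-q))\le16/(5p)$, so
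\begin{equation}\label{eq:close}
\|I-V_{\alpha,\beta}^\dagger V_{\alpha',\beta}\|\le\tfrac12(\alpha-\alpha')^2\le\frac{8(q-q')^2}{5p}.
\end{equation}
Adding a control qubit does not increase these bounds on $\|I-V^\dagger V'\|$.

\begin{lemma}\label{lem:family}
For $p\in[0,1]$ and $0<\eps\le\frac14$, there are devices $V_u$, for $|u|\le\eps$, with mean $\frac12+u$ and defect rate $p$, such that
\[
\|I-V_u^\dagger V_{u'}\|\le\omega(\eps):=\frac{68}{1/\eps+p/\eps^2}.
\]
\end{lemma}

\begin{proof}
If $\eps>p/16$, take $\alpha=0$ and $\sin^2\beta=\frac12+u$. The defect is zero. We have $|\beta-\beta'|\le4\eps\le\omega(\eps)$, because $1/\eps+p/\eps^2<17/\eps$.

If $\eps\le p/16$, take $\cos^2\beta=1/(2-p/2)$ and $q=p/4+(2-p/2)u$. The mean is $\frac12+u$, and $q\in[p/8,3p/8]$. By \eqref{eq:close}, the norm is at most $26\eps^2/p$. This is at most $\omega(\eps)$, because $1/\eps+p/\eps^2\le\frac{17}{16}p/\eps^2$.
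\end{proof}

\begin{lemma}\label{lem:hybrid}
Consider two instances built from these devices, with $\|I-V^\dagger V'\|\le\omega$ for every label. Suppose that a learner always makes at most $n$ queries with labels on which the instances differ. Then its two transcripts have total variation distance at most $\sqrt{2n\omega}$.
\end{lemma}

\begin{proof}
The devices are memoryless and do not depend on time. After deferring measurements, we can thus regroup the computation into $n$ rounds and a final common operation. Each round is an isometry common to both instances, followed by at most one query on which they differ. That query is block diagonal in its classical label, so it changes the inner product of the two purified states by at most $\omega$. The final inner product has real part at least $1-n\omega$. The trace distance is therefore at most $\sqrt{2n\omega}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
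(a) Apply Lemma~\ref{lem:family} with radius $2\eps$ and $u=\pm2\eps$. Stop the estimator after $n$ queries. The two sets of correct outputs are disjoint, so the total variation distance is at least $\frac13$. Lemma~\ref{lem:hybrid} gives $n\ge1/(18\,\omega(2\eps))\ge c(1/\eps+p/\eps^2)$.

(b) Let $g\equiv\frac12$, with an exact oracle. For an objective $\frac12+u(x)$ with $|u|\le\eps$, use the device $V_{u(x)}$ at the setting $x$.

\emph{Linear and SE kernels.} Fix a nonconstant function $\varphi$ in the kernel space with $\|\varphi\|_\infty\le1$, and put $c_\varphi=\max\varphi-\min\varphi$. Take $u=\pm\eps\varphi$ with $\eps=c\max\{1/T,\sqrt{p/T}\}$. For small $c$, both objectives satisfy Assumption~\ref{as:f}, and $T\omega(\eps)\le\frac18$. The transcripts are then within total variation distance $\frac12$. On any sequence of settings, the regrets for the two objectives add up to $c_\varphi\eps T$. So on one of the two instances, the regret is at least $c_\varphi\eps T/2$ with probability at least $\frac14$.

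\emph{Mat\'ern kernel.} Fix a smooth function with values in $[0,1]$, maximum $1$, and support inside the open unit cube. Rescale it to height $\eps$ and side $s\le1$. Its $H^{\nu+d/2}$ norm is then at most $C\eps s^{-\nu}$, and its Lipschitz constant is at most $C\eps/s$. Take $s=C'\eps^{1/\nu}$, with $C'$ large. Since $\nu\ge1$, the bump satisfies the norm and Lipschitz constraints. For small $\eps$, there are $M\ge\max\{8,c\eps^{-d/\nu}\}$ translates $u_1,\dots,u_M$ supported in disjoint cubes.

Let $T_i$ count the queries in cube $i$. Under $u=0$, some $i$ has $\mathbb E\,T_i\le T/M$. Then $T_i\le4T/M$ with probability at least $\frac34$. Choose
\[
\eps=c\max\bigl\{T^{-\nu/(\nu+d)},\ (p/T)^{\nu/(2\nu+d)}\bigr\},
\]
with $c$ so small that $(4T/M)\,\omega(\eps)\le\frac1{32}$. Stop the learner just before $T_i$ would exceed $4T/M$, and apply Lemma~\ref{lem:hybrid} to $u=0$ and $u=u_i$. Under $u_i$, it follows that $T_i\le4T/M\le T/2$ with probability at least $\frac12$. Every query outside cube $i$ costs $\eps$, so on this event $R_T\ge\eps T/2$.
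\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Take $\beta=0$ and multiply $Y$ by $\sigma/\sqrt p$. For $|u|\le\sigma\sqrt p/8$, put $q=p/4+u\sqrt p/\sigma$. Then $q\in[p/8,3p/8]$, so the defect rate is $p$. The mean is $\sigma\sqrt p/4+u$, and the variance is at most $\sigma^2q/p\le\sigma^2$. By \eqref{eq:close},
\[
\|I-V_u^\dagger V_{u'}\|\le\frac{8(u-u')^2}{5\sigma^2}.
\]
For (a), take $u=\pm2\eps$ and argue as in Theorem~\ref{thm:lower}(a). For (b), use the two objectives $u=\pm\eps\varphi$ from the preceding proof, with $\eps=c\sigma/\sqrt T$. For small $c$, the condition $T\ge1/p$ ensures that $\eps\le\sigma\sqrt p/8$, and the displayed norm is at most $1/(8T)$. The regret is then at least $c_\varphi\eps T/2$ with probability at least $\frac14$ on one of the two instances.
\end{proof}

Each hard device is a mixture of fixed sequences of unitary oracles with identical sample distributions. By averaging, the lower bounds therefore hold already for pure drift, with no decoherence.

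\begin{thebibliography}{99}\small

\bibitem[Aharonov and Vaidman(1993)]{av} Aharonov, Y. and L. Vaidman (1993). Measurement of the Schr\"odinger wave of a single particle. \emph{Physics Letters A} 178.

\bibitem[arXiv:2612.36392(2026)]{nonstat} arXiv:2612.36392 (2026). Non-stationary quantum bandits under a variation budget.

\bibitem[Bennett et al.(1997)]{bbbv} Bennett, C. H., E. Bernstein, G. Brassard, and U. Vazirani (1997). Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing} 26.

\bibitem[Brassard et al.(2002)]{bhmt} Brassard, G., P. H{\o}yer, M. Mosca, and A. Tapp (2002). Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305.

\bibitem[Buchholz et al.(2025)]{buchholz} Buchholz, S., J. M. K\"ubler, and B. Sch\"olkopf (2025). Multi-armed bandits and quantum channel oracles. \emph{Quantum} 9.

\bibitem[Chen and Cai(2026)]{chencai} Chen, Z. and K. Cai (2026). Towards noise-resilient quantum multi-armed and stochastic linear bandits. arXiv:2603.18431.

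\bibitem[Dai et al.(2023)]{dai} Dai, Z., G. K. R. Lau, A. Verma, Y. Shu, B. K. H. Low, and P. Jaillet (2023). Quantum Bayesian optimization. \emph{NeurIPS}.

\bibitem[Dalal and Katabarwa(2023)]{dalal} Dalal, A. and A. Katabarwa (2023). Noise tailoring for robust amplitude estimation. \emph{New Journal of Physics} 25, 023015.

\bibitem[Demkowicz-Dobrza\'nski et al.(2012)]{demko} Demkowicz-Dobrza\'nski, R., J. Ko{\l}ody\'nski, and M. Gu\c{t}\u{a} (2012). The elusive Heisenberg limit in quantum-enhanced metrology. \emph{Nature Communications} 3, 1063.

\bibitem[Dupont and Scott(1980)]{dupont} Dupont, T. and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Mathematics of Computation} 34.

\bibitem[Hikima et al.(2024)]{hikima} Hikima, Y., K. Murao, S. Takemori, and Y. Umeda (2024). Quantum kernelized bandits. \emph{UAI}.

\bibitem[Hu et al.(2024)]{hu} Hu, J., T. Li, X. Wang, Y. Xue, C. Zhang, and H. Zhong (2024). Quantum non-identical mean estimation: Efficient algorithms and fundamental limits. arXiv:2405.12838.

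\bibitem[Hutchinson et al.(2024)]{hutchinson} Hutchinson, S., B. Turan, and M. Alizadeh (2024). Directional optimism for safe linear bandits. \emph{AISTATS}.

\bibitem[Kothari and O'Donnell(2023)]{ko} Kothari, R. and R. O'Donnell (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}.

\bibitem[Kretschmann et al.(2008)]{ksw} Kretschmann, D., D. Schlingemann, and R. F. Werner (2008). A continuity theorem for Stinespring's dilation. \emph{Journal of Functional Analysis} 255.

\bibitem[Labib(2026)]{labib} Labib, F. (2026). Quantum amplitude estimation beyond power-of-two schedules. arXiv:2609.02715.

\bibitem[J.~Liu et al.(2025)]{qsafe} Liu, J., C. Liu, T. Rhone, and Y. Wang (2025). Quantum safe-set Bayesian optimization for quality improvement in fuselage assembly. arXiv:2511.22090.

\bibitem[M.~Liu et al.(2026)]{liulilui} Liu, M., Z. Li, and J. C. S. Lui (2026). Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319.

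\bibitem[Miller and Shi(2016)]{millershi} Miller, C. A. and Y. Shi (2016). Robust protocols for securely expanding randomness and distributing keys using untrusted quantum devices. \emph{Journal of the ACM} 63.

\bibitem[Montanaro(2015)]{montanaro} Montanaro, A. (2015). Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A} 471.

\bibitem[Polla et al.(2022)]{polla} Polla, S., G.-L. R. Anselmetti, and T. E. O'Brien (2022). Optimizing the information extracted by a single qubit measurement. arXiv:2207.09479.

\bibitem[Russo and Van Roy(2013)]{russo} Russo, D. and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}.

\bibitem[Scarlett et al.(2017)]{scarlett} Scarlett, J., I. Bogunovic, and V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}.

\bibitem[Sui et al.(2015)]{sui} Sui, Y., A. Gotovos, J. Burdick, and A. Krause (2015). Safe exploration for optimization with Gaussian processes. \emph{ICML}.

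\bibitem[Tanaka et al.(2022)]{tanaka} Tanaka, T., S. Uno, T. Onodera, N. Yamamoto, and Y. Suzuki (2022). Noisy quantum amplitude estimation without noise estimation. \emph{Physical Review A} 105, 012411.

\bibitem[Tang and Wright(2025)]{tangwright} Tang, E. and J. Wright (2025). Amplitude amplification and estimation require inverses. arXiv:2507.23787.

\bibitem[Tsai and Wu(1971)]{tsai} Tsai, S. W. and E. M. Wu (1971). A general theory of strength for anisotropic materials. \emph{Journal of Composite Materials} 5.

\bibitem[Wan et al.(2023)]{wan} Wan, Z., Z. Zhang, T. Li, J. Zhang, and X. Sun (2023). Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. \emph{AAAI}.

\bibitem[Wendland(2005)]{wendland} Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Zhang et al.(2026)]{zhang} Zhang, R., J. Wu, and G. Lin (2026). Safe quantum stochastic linear bandits. arXiv:2611.29904.

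\bibitem[Zhou et al.(2018)]{zhou} Zhou, S., M. Zhang, J. Preskill, and L. Jiang (2018). Achieving the Heisenberg limit in quantum metrology using quantum error correction. \emph{Nature Communications} 9, 78.

\end{thebibliography}

\end{document}
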